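\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\varepsilon}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Lip}{\operatorname{Lip}}
\allowdisplaybreaks

\title[High-Order Sums-of-Squares in the Presence of Shocks]{High-Order Sums-of-Squares for Optimal Control\\ in the Presence of Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
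The value function of a smooth optimal control problem usually has shocks, across which its gradient jumps. We construct a semi-definite program whose accuracy away from the shocks is unaffected by them, in any dimension and at any order. We consider smooth periodic control-affine problems, with a cost that is strongly convex in the control and inactive control bounds. The program is a penalized maximal-subsolution problem over splines of degree $k\geq 2$ on a grid of step $h$, with subsampled sum-of-squares constraints. Its size is linear in the number of samples. Its solutions converge uniformly to the value function, with a global $L^1$ error $O(h^{2k/(k+1)})$. On every compact subset of an open set of full measure, the $L^1$ error is $O(h^k)$. The method uses no information on the location or the structure of the shocks.
\end{abstract}

\maketitle

\section{Introduction}

The value function $V^*$ of an optimal control problem (OCP) is the largest subsolution of the Hamilton-Jacobi-Bellman (HJB) equation. It therefore solves a convex problem, even for nonlinear dynamics~\cite{Vin,LHPT}. Berthier, Carpentier, Rudi and Bach~\cite{BCRB} turned this problem into a semi-definite program (SDP) by matching the Hamiltonian with a sum-of-squares (SoS) at sample points. They were motivated by global optimization, where this device converts smoothness into fast rates~\cite{RMB}. They proved that the representation is exact for control-affine problems with a strongly convex cost and a smooth $V^*$, and left open the effect of subsampling.

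However, smooth data rarely give a smooth $V^*$. Shocks appear wherever two trajectories are optimal, and approximation is slow near them. A convex program couples all of its unknowns, so the optimizer may give up accuracy far from a shock in order to gain some close to it. If this \textit{pollution} occurs, the smoothness of the data is of little use.

We show that pollution can be avoided. We work with smooth periodic control-affine problems, with a cost that is strongly convex in the control and inactive control bounds, and we assume no smoothness of $V^*$ (Section~\ref{background}). For each degree $k\geq2$, Section~\ref{formulation} defines one SDP on a grid of step $h$. In Section~\ref{rates} we prove that its solutions converge to $V^*$ through the shocks (Theorem~\ref{global}), and that their $L^1$ error is $O(h^k)$ on compact subsets of an open set of full measure (Theorem~\ref{local}, the main result). With $n$ samples, $d$ states and $p$ controls, this local error is $O(n^{-k/(d+1+p)})$, and $k$ is arbitrary. The constants depend on $k$, the dimensions, the data and the compact set.

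\section{Background}
\label{background}

We first fix the class of problems, then describe the set on which a high order can be expected, and review the available error estimates.

\subsection{Maximal Subsolutions and Standing Assumptions}
\label{setting}

Let $\cX=\Rr^d/\mathbb{Z}^d$, $\cU=[-1,1]^p$, $T=1$ and $\cX_T=[0,1]\times\cX$. We write $z=(t,x)$. The gradient in $x$ is $\nabla$, and $D$ is the derivative in all variables. We set $a_\pm=\max(\pm a,0)$. Integrals without a domain are over $\cX_T$. For $t_0\leq 1$, let
$$V^*(t_0,x_0)=\inf_{u(\cdot)}\int_{t_0}^1L(t,x(t),u(t))\,\mathrm{d}t+M(x(1)),\qquad \dot x=f(t,x,u),\quad x(t_0)=x_0,\quad u(t)\in\cU.$$
The Hamiltonian of a function $V$ is
$$H_V(z,u):=\partial_tV(z)+L(z,u)+\nabla V(z)^\top f(z,u),$$
and $H^*:=H_{V^*}$. As in the experiments of~\cite{BCRB}, we integrate the objective over all times:
\begin{equation}
\sup_V\int V\quad\text{such that}\quad H_V\geq0,\quad V(1,\cdot)\leq M. \tag{P}\label{P}
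\end{equation}

Let $\bar H(z,q):=\min_{u\in\cU}\{L(z,u)+q^\top f(z,u)\}$, with minimizer $\hat u(z,q)$. Throughout the paper we make the following assumptions, called~(A).

\noindent$\bullet$ The data $f$, $L$ and $M$ are $C^\infty$ in $(t,x,u)\in\Rr\times\cX\times\Rr^p$, and $f(z,u)=g(z)+B(z)u$.

\noindent$\bullet$ There is $\rho>0$ such that $\nabla_u^2L\succcurlyeq\rho I$.

\noindent$\bullet$ The control bounds are inactive: $\hat u(z,q)\in\mathrm{Int}(\cU)$ for $z\in\cX_T$ and $|q|\leq q_0$, where $q_0$ is the Lipschitz constant of $V^*$ in $x$ on $\cX_T$.

The matrix $B$ may have any rank, so underactuated systems are included. These assumptions allow shocks. For example, they hold for $f=au$ and $L=a^2|u|^2/2$ with $a>\max|\nabla M|$, and then $V^*(0,\cdot)$ has a shock as soon as $\nabla^2M$ has an eigenvalue below $-1$ somewhere.

\subsection{Shocks and Regular Points}
\label{regular}

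We recall some standard facts~\cite{CS}. Rescaling $[t,1]$ to $[0,1]$ writes $V^*$ as the infimum of a family of functions that is bounded in $C^2([-1,1]\times\cX)$. Hence $V^*$ is Lipschitz and semiconcave, that is, $D^2V^*\preccurlyeq CI$. In particular $D^2V^*$ is a locally finite measure. Moreover $\partial_tV^*+\bar H(z,\nabla V^*)=0$ almost everywhere.

By compactness, there are $q_1>q_0$ and $\tau>0$ such that $\hat u$ stays in $\mathrm{Int}(\cU)$ for $t\in[-\tau,1+\tau]$ and $|q|\leq q_1$. In this range, $\hat u$ and $\bar H$ are $C^\infty$, $\bar H$ is concave in $q$, and $\nabla_q\bar H=f(z,\hat u)$. The method of characteristics gives a $C^\infty$ solution of HJB on both sides of $t=1$. By verification it equals $V^*$ for $t\leq1$, and we use it to extend $V^*$. After reducing $\tau$, all the above properties hold on $[-\tau,1+\tau]\times\cX$, and the Lipschitz constant of $V^*$ in $x$ is less than $q_1$. We write $\Lip V^*$ for its Lipschitz constant in $z$ on this strip.

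Two consequences will be used repeatedly. The first is the Taylor formula behind~\cite[Theorem~1]{BCRB}. In the above range,
\begin{equation}\label{sos}
L(z,u)+q^\top f(z,u)-\bar H(z,q)=\big|R^{1/2}(u-\hat u)\big|^2,\qquad R:=\int_0^1(1-s)\nabla_u^2L\big(z,\hat u+s(u-\hat u)\big)\,\mathrm{d}s .
\end{equation}
Since $R\succcurlyeq\rho I/2$, the matrices $R^{\pm1/2}$ are $C^\infty$ in $(z,q,u)$. For almost every $z$, the left side of~\eqref{sos} at $q=\nabla V^*(z)$ is $H^*(z,u)$. We set $u^*(z):=\hat u(z,\nabla V^*(z))$.

The second is that optimal flows have bounded compression. Let $V$ be a mollification of $V^*$, or $V^*$ itself on an open set where it is smooth. Since $\nabla_q^2\bar H$ is bounded and negative semi-definite, and $\nabla^2V\preccurlyeq CI$, the field $b(z)=\nabla_q\bar H(z,\nabla V(z))$ satisfies
\begin{equation}\label{div}
\dv b=\operatorname{Tr}(\nabla_x\nabla_q\bar H)+\operatorname{Tr}(\nabla_q^2\bar H\,\nabla^2V)\geq-C_0,
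\end{equation}
where $C_0\geq 0$ depends only on the data.

We call $z_0\in\cX_T$ \textit{regular} if $V^*$ is $C^\infty$ near the graph of an optimal trajectory starting from $z_0$. Let $\cR$ be the set of regular points.

\begin{proposition}\label{full}
Under~\textnormal{(A)}, the set $\cR$ is open in $\cX_T$ and has full measure.
\end{proposition}

Results of this type are classical~\cite{Fle,CS,CF}. Appendix~\ref{appA} gives a proof in our setting.

\subsection{Error Estimates for Non-Smooth Value Functions}

The convergence rates for~\eqref{P} in~\cite{dFVR,KHJ,STL} are global: they bound an average error using an approximation of $V^*$ on the whole domain. They are therefore limited by the worst singularity of $V^*$.

Among grid methods for HJB, monotone schemes converge through shocks~\cite{CL}, but have low order. Essentially non-oscillatory schemes~\cite{OS} are consistent to high order. Convergence has been proved for filtered schemes~\cite{ObS,BFS}, for $L^1$ residual minimization~\cite{GP}, and recently for non-monotone schemes that can be compared with a monotone one~\cite{BC}. However, convergence and high-order consistency together do not bound the error sent from the shocks to the rest of the domain. One can also reach high accuracy at a regular point by computing all the characteristics through it and comparing their costs, but this is a non-convex search. We know of no earlier proof that a single convex program converges through shocks and keeps an arbitrarily high order away from them, in every dimension.

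\section{SDP Formulation on a Grid}
\label{formulation}

The program has the ingredients of the one in~\cite{BCRB}: a linear model for $V$, sampled SoS equalities, slack variables and a regularizer. We choose a local version of each, and we replace quadratic penalties by $\ell^1$ penalties. Fix $k\geq2$, let $1/h$ be a large integer, and set $r:=k(d+1)$. Constants denoted by $C$ never depend on $h$.

\subsection{Parameterization of the Value Function}

Divide $\cX_T$ into cubic \textit{cells} $Q$ of side $h$, with centers $z_Q$. Their faces in $\{t=1\}$ are denoted by $F$. Let $\psi_j$ be the tensor-product B-splines of degree $k$ with knots in $h\mathbb{Z}$, periodic in $x$, that do not vanish identically on $\cX_T$. The \textit{node} $z_j$ is the center of the support of $\psi_j$, and $j\sim Q$ means that $\psi_j\not\equiv0$ on $Q$. Let $\Delta_i$ be the forward difference in direction $i\in\{0,\dots,d\}$. Differences are only used at indices where they are defined. For a parameter $\kappa>0$, let
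$$V_\theta:=\sum_j\theta_j\psi_j,\qquad \Theta:=\{\theta:\ |\Delta_i\theta_j|\leq\kappa h\ \text{ for all } i,j\}.$$
For $\theta\in\Theta$, every first partial derivative of $V_\theta$ is bounded by $\kappa$.

We use the following classical properties~\cite{BHR}. The $\psi_j$ are non-negative, $|D\psi_j|\leq C/h$, and locally $\sum_jG(z_j)\psi_j=G$ for affine $G$. They are linearly independent on each cell, so that
\begin{equation}\label{stable}
\max_{j\sim Q}|\theta_j|\leq Ch^{-d-1}\int_Q|V_\theta| .
\end{equation}
Finally, there are finitely many weights $a_l$, independent of $h$, such that the coefficients $\theta[G]_j:=\sum_la_lG(z_j+hl)$ reproduce polynomials of degree $k$. Hence, on a cell $Q$ and for $j\sim Q$,
\begin{equation}\label{quasi}
|V_{\theta[G]}-G|+h|D(V_{\theta[G]}-G)|+|\Delta_i^{k+1}\theta[G]_j|\leq Ch^{k+1}\sup|D^{k+1}G|,
\end{equation}
with the supremum over a $Ch$-neighborhood of $Q$. Also $|\Delta_i\theta[G]_j|\leq C_1h\sup|DG|$, where $C_1:=\sum_l|a_l|$. From now on, $\kappa$ is any fixed number such that
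\begin{equation}\label{kappa}
\kappa\geq\max\{C_0+2,\ C_1(\Lip V^*+1)+1\}.
\end{equation}

\subsection{Subsampled Sum-of-Squares Constraints}

Divide $\cU$ into cubes $Q'$ of side $h$. Rescale each box $Q\times Q'$ to $[-1,1]^{d+1+p}$, with coordinates $y$. The cone of certificates $\cC$ consists of the polynomials
$$\sigma_0(y)+\sum_{i\geq1}(1-y_i^2)\sigma_i(y),$$
where the $\sigma_i$ are SoS and each term has total degree at most $2r$. It is described by positive semi-definite matrices whose size does not depend on $h$. Fix a set of \textit{sample points} in the reference cube that is unisolvent for polynomials of degree $2r$, and copy it to every box. We do the same, in $d$ variables, on each face $F$. Imposing SoS identities through samples goes back to~\cite{LP}, and piecewise polynomial subsolutions were used in~\cite{Hol}.

We measure the failure of a function $G(z,u)$ to have a certificate by its \textit{deficit}:
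$$\df_Q(G):=\inf\{\delta\geq0:\ \text{on each box } Q\times Q',\ G+\delta \text{ equals an element of } \cC \text{ at the sample points}\}.$$
For a function of $x$ alone, $\df_F(G)$ is defined in the same way.

\begin{lemma}\label{deficit}
The deficit has the following properties.

\noindent\textnormal{(i)} It is subadditive and positively homogeneous, and $\df_Q(a)\leq a_-$ for a constant $a$.

\noindent\textnormal{(ii)} $\df_Q(G)\leq C\sup_{Q\times\cU}|G|$.

\noindent\textnormal{(iii)} If $a\geq h$ and $|w|+a^{r+1}|D^{r+1}w|\leq1$ on $Q\times\cU$, then $\df_Q(w^2)\leq C(h/a)^{r+1}$.

\noindent\textnormal{(iv)} If $\theta\in\Theta$ and $G=H_{V_\theta}$, then $G\geq-\df_Q(G)-Ch^{r+1}$ on all of $Q\times\cU$.

\noindent The same holds for $\df_F$, with $G=M-V_\theta(1,\cdot)$ in~\textnormal{(iv)}.
\end{lemma}

The proof is in Appendix~\ref{appA}. Property~(iv) quantifies the effect of subsampling.

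\subsection{The Penalized Program}

Our approximation of~\eqref{P} is
\begin{align*}
\sup_{\theta\in\Theta,\ \delta\geq0,\ \sigma}\quad&\int V_\theta-\sum_Q\delta_Q\int_Qe^{\kappa t}-e^\kappa h^d\sum_F\delta_F-h^d\sum_{i,j}|\Delta_i^{k+1}\theta_j| \tag{SDP}\label{SDP}\\
\text{such that}\quad&H_{V_\theta}+\delta_Q=\sigma_{Q,Q'}\ \text{ at the sample points of } Q\times Q',\qquad\sigma_{Q,Q'}\in\cC,\\
&M-V_\theta(1,\cdot)+\delta_F=\sigma_F\ \text{ at the sample points of } F,\qquad\sigma_F\in\cC.
\end{align*}
It uses $n=O(h^{-(d+1+p)})$ evaluations of $f$, $L$ and $M$, and none of their derivatives. It has $O(n)$ variables, linear constraints and semi-definite blocks, and the blocks have bounded size. Linear penalties on violations of the Bellman inequality appear in~\cite{DFM}. The last term of the objective is of the kind used for locally adaptive regression splines~\cite{MvdG}.

Eliminating $\delta$ and $\sigma$ leaves the maximization over $\Theta$ of
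$$J(\theta):=\int V_\theta-S(\theta)-\Pi(\theta),\qquad\Pi(\theta):=h^d\sum_{i,j}|\Delta_i^{k+1}\theta_j|,$$
$$S(\theta):=\sum_Q\df_Q(H_{V_\theta})\int_Qe^{\kappa t}+e^\kappa h^d\sum_F\df_F\big(M-V_\theta(1,\cdot)\big).$$
The program does not have to be solved exactly. We write $V_h$ for \textit{any} $V_\theta$ such that $\theta\in\Theta$ and $J(\theta)\geq\sup_\Theta J-h^k$.

\section{Convergence Rates}
\label{rates}

We give a global estimate, then the local estimate that is built on it, and finally a guarantee for the controller.

\subsection{Convergence Through the Shocks}

\begin{theorem}\label{global}
Assume~\textnormal{(A)}, let $k\geq2$, and let $\kappa$ satisfy~\eqref{kappa}. For all small enough $h$,
$$\int V^*-Ch^{\frac{2k}{k+1}}\ \leq\ \sup\eqref{SDP}\ \leq\ \int V^*+Ch^{r+1},$$
$$\|V_h-V^*\|_{L^1(\cX_T)}\leq Ch^{\frac{2k}{k+1}},\qquad\|V_h-V^*\|_{L^\infty(\cX_T)}\leq Ch^{\frac{2k}{(k+1)(d+2)}}.$$
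\end{theorem}

The proof is in Appendix~\ref{appB}. It uses the $L^1$ stability of HJB around semiconcave solutions, in the spirit of Lin and Tadmor~\cite{LT}. The term $Ch^{r+1}$ comes only from the interpolation error in Lemma~\ref{deficit}(iv). Subtracting it from the objective of any feasible point gives a certified lower bound on $\int V^*$.

\subsection{High Order Away from the Shocks}

\begin{theorem}\label{local}
Assume~\textnormal{(A)}, let $k\geq2$, and let $\kappa$ satisfy~\eqref{kappa}. For every compact set $K\subset\cR$, there is $C_K$ such that, for all small enough $h$,
$$\|V_h-V^*\|_{L^1(K)}\leq C_Kh^k,$$
$$\|V_h-V^*\|_{L^\infty(K)}+h\|\nabla V_h-\nabla V^*\|_{L^\infty(K)}\leq C_Kh^{k-d-1}.$$
\end{theorem}

The program does not depend on $K$, so the same functions $V_h$ have order $k$ in all regular regions at once. Nothing is assumed about the geometry of $\cX_T\setminus\cR$.

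The proof is in Appendix~\ref{appC}. Its idea is to compare $V_h$ with a spline close to $V_h+\chi e$. Here $e=V^*-V_h$, and $\chi$ is a weight concentrated around an optimal trajectory and non-decreasing along the optimal flow. The competitor gains $\int\chi e$ in the first term of $J$. Because the price $e^{\kappa t}$ of the slacks grows faster than the flow compresses, it also saves $2\int\chi e_-$ in $S$. The total gain is $\int\chi|e|$. The loss is controlled by the oscillation of $e$ within cells, which is absorbed by this gain and the saving in $\Pi$. Local competitors come from the interior estimates of Nitsche and Schatz~\cite{NS}, and exponential weights adapted to a flow from the analysis of linear transport in~\cite{JNP}.

\subsection{Performance of the Controller}

\begin{corollary}
Under the assumptions of Theorem~\ref{local}, let $k\geq d+3$ and $z_0\in\cR$. The cost of the feedback $u_h(z):=\hat u(z,\nabla V_h(z))$, started from $z_0$, is $V^*(z_0)+O(h^{2(k-d-2)})$.
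\end{corollary}

\begin{proof}
The optimal trajectory from $z_0$ consists of regular points, so it has a compact neighborhood $K\subset\cR$ in $\cX_T$. By strong convexity, $\hat u$ is locally Lipschitz. Hence the closed loop is well posed, and $|u_h-u^*|\leq Ch^{k-d-2}$ on $K$. By Gr\"onwall's lemma, the closed-loop trajectory stays in $K$ for small $h$. Its excess cost is the integral of $H^*(z,u_h(z))$ along it, and $H^*(z,u_h)\leq C|u_h-u^*|^2$ by~\eqref{sos}.
\end{proof}

\section*{Conclusion}

Under~(A), a subsampled SoS method can exploit the smoothness of the data even though the value function is not smooth. One SDP converges through the shocks and reaches any prescribed order away from them, without stochastic smoothing. The result has several limits. It concerns local polynomial features with $\ell^1$ penalties, and does not cover the trace-regularized program of~\cite{BCRB}. The exponents improve with $k$, but the constants and the size of the blocks grow quickly with $k$ and with the dimension. The pointwise estimate loses $d+1$ orders, and we do not know whether this is necessary. Because of the slacks, $V_h$ need not lie below $V^*$ at every point. Finally, active control bounds and state constraints are not treated, and we have not tested the method numerically.

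\appendix

\section{Proofs of Proposition~\ref{full} and Lemma~\ref{deficit}}
\label{appA}

\begin{proof}[Proof of Proposition~\ref{full}]
Where $V^*$ is smooth, optimal trajectories follow the field $b=f(z,u^*(z))$, because $H^*$ vanishes only at $u^*$. Conversely, an integral curve of $b$ that stays in the smooth region until time $1$ is optimal. By continuity of the flow, $\cR$ is open.

Let $(X(t,\xi),q(t,\xi))$ solve $\dot X=\nabla_q\bar H$ and $\dot q=-\nabla_x\bar H$, with $X(1)=\xi$ and $q(1)=\nabla M(\xi)$, for as long as $|q|<q_1$. These characteristics are $C^\infty$ on their open domain. Optimal trajectories exist, by convexity and compactness. The costate of such a trajectory at time $t$ is the gradient of the cost of its open-loop control, and this cost touches $V^*(t,\cdot)$ from above. So the norm of the costate is at most the Lipschitz constant of $V^*(t,\cdot)$, which is less than $q_1$. By Pontryagin's principle, the trajectory is $X(\cdot,\xi)$, where $\xi$ is its endpoint. If $V^*(t,\cdot)$ is differentiable at $x$, the initial costate is determined, so the optimal trajectory from $(t,x)$ is unique.

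Suppose that the optimal trajectory from $z=(t,x)$, with $t<1$, is unique, and that its endpoint $\xi$ satisfies $\det\partial_\xi X(t,\xi)\neq0$. Limits of optimal characteristics are optimal, so the optimal endpoints from points $z'$ near $z$ are near $\xi$. By the inverse function theorem, they are given by a $C^\infty$ function of $z'$. Hence $V^*$ is $C^\infty$ near $z$, and all the characteristics with endpoints near $\xi$ are optimal on $[t,1]$.

Fix $t_0\in[0,1)$. By the theorems of Rademacher and Sard, the previous paragraph applies to $(t_0,x_0)$ for almost every $x_0$. Let $\xi_0$ be the endpoint. By concatenation, the optimal trajectory is also unique from each of its later points. Suppose that $\det\partial_\xi X(t,\xi_0)$ has a first zero $t_1\in(t_0,1]$. Then $V^*$ is smooth near the trajectory for $t\in[t_0,t_1)$, and the neighboring characteristics follow $b$ there. Liouville's formula and~\eqref{div} give
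$$|\det\partial_\xi X(t,\xi_0)|\geq e^{-C_0}|\det\partial_\xi X(t_0,\xi_0)|>0\qquad\text{for } t\in[t_0,t_1),$$
a contradiction. So $V^*$ is smooth near the whole trajectory, and $(t_0,x_0)\in\cR$. We conclude with Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{deficit}]
Property~(i) holds because $\cC$ is a convex cone that contains $1$.

For~(ii), write a monomial of degree at most $2r$ as $y^\alpha y^\beta$, with $|\alpha|,|\beta|\leq r$. Then
$$2(1\pm y^\alpha y^\beta)=(y^\alpha\pm y^\beta)^2+(1-y^{2\alpha})+(1-y^{2\beta}).$$
Each of the last two terms is a telescoping sum of terms $(1-y_i^2)y^{2\gamma}$ with $|\gamma|\leq r-1$. So $1\pm y^\alpha y^\beta\in\cC$. It follows that $\df_Q(G)$ is at most the largest $\ell^1$ norm of the coefficients of the interpolants of $G$ on the boxes. This is at most $C\sup|G|$.

For~(iii), let $\pi$ be the Taylor polynomial of degree $r$ of $w$ on a box. Then $\pi^2\in\cC$ and $|w^2-\pi^2|\leq C(h/a)^{r+1}$. We apply the argument of~(ii) to the difference.

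For~(iv), recall that $V_\theta$ has total degree at most $r$ on $Q$, and that $DV_\theta$ is bounded. Replacing $f$ and $L$ by their Taylor polynomials of degree $r$ shows that, on each box, $G$ is within $Ch^{r+1}$ of a polynomial of degree $2r$. It is then within $Ch^{r+1}$ of its interpolant. For $\delta>\df_Q(G)$, this interpolant plus $\delta$ lies in $\cC$, so it is non-negative on the box. The proofs for $F$ are identical.
\end{proof}

\section{Proof of Theorem~\ref{global}}
\label{appB}

In the rest of the paper, we use the intermediate scale
$$\ell:=h^{k/(k+1)},\qquad\text{so that}\qquad \ell^{k+1}=h^k\quad\text{and}\quad h/\ell=h^{1/(k+1)}\to0 .$$
We fix an even function $\omega\in C_c^\infty$, supported in the unit ball of $\Rr^{d+1}$, whose square has integral $1$. We set $\eta_a:=a^{-d-1}\omega(\cdot/a)^2$ and $V^a:=\eta_a*V^*$. The following lemma is used for both theorems.

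\begin{lemma}\label{transport}
Let the field $b$ and the function $\chi\geq0$ be smooth on $\cX_T$, let $w$ be Lipschitz, and let $s\geq0$ be integrable. Assume that $\dv b\geq-C_0$ and $\partial_tw+b^\top\nabla w\geq-s$ almost everywhere on the support of $\chi$. Then, with $\dot\chi:=\partial_t\chi+b^\top\nabla\chi$,
$$\int e^{\kappa t}\dot\chi\,w_++2\int\chi w_+\leq\int e^{\kappa t}\chi s+e^\kappa\int_{\cX}(\chi w_+)(1,x)\,\mathrm{d}x .$$
\end{lemma}

\begin{proof}
The function $w_+$ satisfies the same differential inequality as $w$. Since $\kappa\geq C_0+2$,
$$\partial_t(e^{\kappa t}\chi w_+)+\dv(e^{\kappa t}\chi w_+b)\geq2\chi w_++e^{\kappa t}\dot\chi\,w_+-e^{\kappa t}\chi s .$$
Integrate over $\cX_T$ and drop the non-positive boundary term at $t=0$.
\end{proof}

\noindent\textit{Step 1: an upper bound on $J$.}
Let $\theta\in\Theta$ and $V=V_\theta$. For small $a$, let $u^a=\hat u(z,\nabla V^a)$, $b=f(z,u^a)$ and $w=V-V^a$. By Lemma~\ref{deficit}(iv), on each cell,
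$$\partial_tw+b^\top\nabla w=H_V(z,u^a)-H_{V^a}(z,u^a)\geq-\df_Q(H_V)-Ch^{r+1}-|\partial_tV^a+\bar H(z,\nabla V^a)| .$$
The last term is bounded, and tends to $0$ almost everywhere as $a\to0$. Apply Lemma~\ref{transport} with $\chi=1$, which is allowed by~\eqref{div}, and let $a\to0$. Using Lemma~\ref{deficit}(iv) on the faces, we get $2\int(V-V^*)_+\leq S(\theta)+Ch^{r+1}$. Therefore
\begin{equation}\label{upper}
J(\theta)\leq\int V^*-\|V_\theta-V^*\|_{L^1(\cX_T)}+Ch^{r+1}.
\end{equation}

\smallskip
\noindent\textit{Step 2: a lower bound on $\sup J$.}
Take $\theta=\theta[V^\ell]$, which lies in $\Theta$ by~\eqref{kappa}. Let $B_Q$ be the ball of radius $2\ell$ around $z_Q$, and let $m_Q:=\ell^{-d-1}|D^2V^*|(B_Q)$. Each point lies in $O((\ell/h)^{d+1})$ of these balls, so $h^{d+1}\sum_Qm_Q\leq C$.

Within distance $Ch$ of $Q$, we have $|D^{k+1}V^\ell|=|D^{k-1}\eta_\ell*D^2V^*|\leq C\ell^{1-k}m_Q$. Since $h^k\ell^{1-k}=\ell^2$, the estimate~\eqref{quasi} gives
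\begin{equation}\label{proj}
|V_\theta-V^\ell|+|D(V_\theta-V^\ell)|\leq C\ell^2m_Q\ \text{ on } Q,\qquad\Pi(\theta)\leq C\ell^2 .
\end{equation}
As $\eta_\ell$ is even, $V^\ell-V^*$ is an average of second differences of $V^*$, so its $L^1$ norm is at most $C\ell^2$. Hence $\int V_\theta\geq\int V^*-C\ell^2$. As $V^*$ is smooth near $t=1$, we also have $|M-V_\theta(1,\cdot)|\leq C\ell^2$. So the deficits on the faces are at most $C\ell^2$.

To bound the deficits on the cells, write, for $z\in Q$,
\begin{align*}
H_{V^\ell}(z,u)&=\int_{B_Q}\eta_\ell(z-z')H^*(z',u)\,\mathrm{d}z'\\
&\quad+\int_{B_Q}\eta_\ell(z-z')\Big[L(z,u)-L(z',u)+\nabla V^*(z')^\top\big(f(z,u)-f(z',u)\big)\Big]\mathrm{d}z' .
\end{align*}
In the second integral, replace $\nabla V^*(z')$ by its mean over $B_Q$. By the Poincar\'e inequality for functions of bounded variation, this changes the integral by at most $C\ell^2m_Q$. What remains is $O(\ell^2)$, because $\eta_\ell$ is even.

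In the first integral, fix $z'$. By~\eqref{sos}, for almost every $z'$ the integrand is $\ell^{-d-1}$ times a sum of $p$ squares of functions $\omega((z-z')/\ell)\,w_i(z',u)$. The $w_i(z',\cdot)$ are bounded in $C^{r+1}(\cU)$, uniformly in $z'$. By Lemma~\ref{deficit}(iii), the deficit of the integrand is at most $C\ell^{-d-1}(h/\ell)^{r+1}$. The deficit is a finite sublinear function of finitely many sample values, so Jensen's inequality applies. The first integral thus has a deficit of at most $C(h/\ell)^{r+1}$. This is at most $C\ell^2$, because $r\geq2k$.

With~\eqref{proj} and Lemma~\ref{deficit}(i)--(ii), we obtain $\df_Q(H_{V_\theta})\leq C\ell^2(1+m_Q)$. So $S(\theta)\leq C\ell^2$, and $J(\theta)\geq\int V^*-C\ell^2$.

\smallskip
\noindent\textit{Step 3: conclusion.}
Steps~1 and~2 give the two bounds on the optimal value. Since $h^k\leq\ell^2$, the inequality~\eqref{upper} gives $\|V_h-V^*\|_{L^1}\leq C\ell^2$. The functions $V_h-V^*$ are uniformly Lipschitz on a domain of dimension $d+1$, so $\|V_h-V^*\|_{L^\infty}\leq C\ell^{2/(d+2)}$.\qed

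\section{Proof of Theorem~\ref{local}}
\label{appC}

By compactness, it is enough to prove the estimates near one point $z_0=(t_0,x_0)\in\cR$. Let $\Gamma$ be the graph of the optimal trajectory given by the definition of $\cR$. Write $V=V_h=V_\theta$, and
$$\delta_Q:=\df_Q(H_V),\qquad\delta_F:=\df_F(M-V(1,\cdot)).$$

\smallskip
\noindent\textit{Step 1: a smooth reference function and a weight.}
Let $\zeta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on an open neighborhood $O$ of $\Gamma$, and supported where $V^*$ is smooth. For a small fixed $a$, the function $W:=\zeta V^*+(1-\zeta)V^a$ is $C^\infty$ near $\cX_T$, equals $V^*$ on $O$, and satisfies $|DW|\leq\Lip V^*+1$. Set
$$\theta^*:=\theta[W],\qquad c:=\theta^*-\theta,\qquad e:=W-V .$$
By~\eqref{quasi} and~\eqref{kappa},
\begin{equation}\label{ref}
|\Delta_i\theta^*_j|\leq(\kappa-1)h,\qquad|\Delta_i^{k+1}\theta^*_j|+|e-V_c|+h|D(e-V_c)|\leq Ch^{k+1}.
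\end{equation}
By Theorem~\ref{global}, $e$ is bounded on $\cX_T$, and $|e|\leq C\ell^{2/(d+2)}$ on $O\cap\cX_T$.

Let $b$ be a smooth field on $\Rr\times\cX$ equal to $f(z,u^*(z))$ on $O$. Let $\xi(z)$ be the position at time $1$ of its integral curve through $z$. The graph $\Gamma$ lies on one of these curves. For a small fixed $a'$, take smooth functions $\alpha$ and $\beta$ with values in $[0,1]$, as follows. The function $\alpha(t)$ is non-decreasing, vanishes for $t\leq t_0-2a'$ and equals $1$ for $t\geq t_0-a'$. The function $\beta$ equals $1$ near $\xi(z_0)$ and is supported within distance $a'$ of it. Define
$$\Lambda:=k\log(1/h),\qquad\chi(z):=\exp\big(-\Lambda\,[1-\alpha(t)\beta(\xi(z))]\big).$$
If $a'$ is small enough, the part of the support of $\alpha(t)\beta(\xi(z))$ in $\{t\leq1+a'\}$ is a compact set $K_0\subset O$. We have $h^k\leq\chi\leq1$, with $\chi=1$ on a fixed neighborhood of $\Gamma$, and $\chi=h^k$ on $\{t\leq1+a'\}\setminus K_0$. Moreover,
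\begin{equation}\label{weight}
\dot\chi:=\partial_t\chi+b^\top\nabla\chi\geq0,\qquad|D^m\chi|\leq C\Lambda^m\chi\quad(m\leq k+1).
\end{equation}
Since $\Lambda\ell\to0$, the weight varies by a bounded factor over distances $O(\ell)$. Let $\chi_j:=\chi(z_j)$. Let $\chi_Q$ be the mean of $\chi$ on $Q$ for the measure $e^{\kappa t}\mathrm{d}z$, and let $\chi_F$ be its mean on $F$.

We will prove that $\cE\leq Ch^k$, where
$$\cE:=\int\chi|e|+\Pi_\chi+h^k,\qquad\Pi_\chi:=h^d\sum_{i,j}\chi_j|\Delta_i^{k+1}\theta_j| .$$
We call a quantity \textit{negligible} if its absolute value is at most $o(1)\cE+Ch^k$, where $o(1)\to0$ as $h\to0$, uniformly in the choice of $V_h$.

\smallskip
\noindent\textit{Step 2: the error oscillates little within cells.}
Let $N:=\lceil\ell/h\rceil$. For a sequence $c$ on a window of $2N$ consecutive integers, and for $0\leq m\leq k$,
\begin{equation}\label{LK}
\sum|\Delta^mc|\leq CN^{-m}\Big(\sum|c|+N^{k+1}\sum|\Delta^{k+1}c|\Big).
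\end{equation}
Indeed, let $\pi$ be the polynomial of degree $k$ that equals $c$ at the first $k+1$ points. Repeated summation gives $\sum|\Delta^m(c-\pi)|\leq(2N)^{k+1-m}\sum|\Delta^{k+1}c|$. Rescaling the window to $[0,1]$ and using the equivalence of norms on polynomials gives $\sum|\Delta^m\pi|\leq CN^{-m}\sum|\pi|$ for large $N$. These two bounds, with the first one also used for $m=0$, prove~\eqref{LK}.

Cover each grid line by such windows, with bounded overlap, so that any $k+1$ consecutive nodes lie in one window. The weight is constant on a window up to a bounded factor, and $N^{k+1}\leq C/h$. With~\eqref{stable} and~\eqref{ref}, we obtain
\begin{equation}\label{interp}
h^{d+1}\sum_j\chi_j|\Delta_i^mc_j|\leq C(h/\ell)^m\cE,\qquad0\leq m\leq k .
\end{equation}
Let $|c|_Q:=\max_{j\sim Q}|c_j|$ and $\osc_Q:=\max_{j,j'\sim Q}|c_j-c_{j'}|$. The cases $m=0$ and $m=1$ give
\begin{equation}\label{sums}
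h^{d+1}\sum_Q\chi_Q|c|_Q\leq C\cE,\qquad h^{d+1}\sum_Q\chi_Q\osc_Q+h^{d+1}\!\!\sum_{Q\cap\{t=1\}\neq\emptyset}\!\!\chi_Q|c|_Q\leq C\frac h\ell\,\cE .
\end{equation}
For the last sum, we used $\max|c|\leq N^{-1}\sum|c|+\sum|\Delta c|$ on the last window of each line in the time direction. Define
$$\e_Q:=\Lambda^2\chi_Q\big(\osc_Q+h|c|_Q\big)+h^k .$$
Since $\Lambda^2h/\ell\to0$, the sum $h^{d+1}\sum_Q\e_Q$ is negligible. By~\eqref{ref}, we have $|e|\leq|c|_Q+Ch^{k+1}$ and $h|De|\leq C\osc_Q+Ch^{k+1}$ on $Q$. Hence
\begin{equation}\label{freeze}
h\Lambda\chi|De|+h\Lambda^2\chi|e|\leq C\e_Q\quad\text{on } Q .
\end{equation}

\smallskip
\noindent\textit{Step 3: a feasible competitor.}
Let $\tilde\theta_j:=\theta_j+\chi_jc_j$ and $\tilde V:=V_{\tilde\theta}$. If $j'$ follows $j$ in direction $i$, then
$$\Delta_i\tilde\theta_j=(1-\chi_j)\Delta_i\theta_j+\chi_j\Delta_i\theta_j^*+(\chi_{j'}-\chi_j)c_{j'} .$$
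The last term vanishes unless $z_{j'}$ is within distance $h$ of $K_0$. In that case, the cells $Q$ with $j'\sim Q$ lie in $O$, so $|c_{j'}|\leq C\ell^{2/(d+2)}$ by~\eqref{stable}. The last term is then bounded by $Ch\Lambda\chi_j\ell^{2/(d+2)}$, which is at most $h\chi_j$ for small $h$. By~\eqref{ref}, $\tilde\theta\in\Theta$.

On a cell $Q$, let $\bar c$ be one of the coefficients $c_j$ with $j\sim Q$. Then
$$\tilde V-V-\chi V_c=\sum_{j\sim Q}(\chi_j-\chi)(c_j-\bar c)\psi_j+\bar c\,\Big(\sum_{j\sim Q}\chi_j\psi_j-\chi\Big).$$
The first sum is $O(h\Lambda\chi_Q\osc_Q)$, and its derivative is $O(\Lambda\chi_Q\osc_Q)$. Since affine functions are reproduced, the last parenthesis is $O(h^2\Lambda^2\chi_Q)$, and its derivative is $O(h\Lambda^2\chi_Q)$. With~\eqref{ref}, this gives
\begin{equation}\label{super}
|\tilde V-V-\chi e|+h|D(\tilde V-V-\chi e)|\leq Ch\e_Q\quad\text{on } Q .
\end{equation}
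In particular,
\begin{equation}\label{gain1}
\int\tilde V-\int V=\int\chi e+\text{negligible}.
\end{equation}

\smallskip
\noindent\textit{Step 4: the regularizer.}
By the discrete Leibniz formula, $\Delta_i^{k+1}\tilde\theta_j$ equals
$$(1-\chi_j)\Delta_i^{k+1}\theta_j+\chi_j\Delta_i^{k+1}\theta_j^*$$
plus one term for each $m\in\{0,\dots,k\}$. By~\eqref{weight}, this term is bounded by $C(h\Lambda)^{k+1-m}\chi_{j'}|\Delta_i^mc_{j'}|$, where $j'$ is $k+1-m$ steps after $j$. By~\eqref{interp}, its total contribution to $\Pi(\tilde\theta)$ is at most
$$Ch^{-1}(h\Lambda)^{k+1-m}(h/\ell)^m\cE=C(\Lambda\ell)^{k+1-m}\cE,$$
which is negligible. The contribution of $\theta^*$ is $O(h^k)$ by~\eqref{ref}. Therefore
\begin{equation}\label{gain2}
\Pi(\tilde\theta)-\Pi(\theta)\leq-\Pi_\chi+\text{negligible}.
\end{equation}

\smallskip
\noindent\textit{Step 5: the new deficits.}
We have $H_W-H_V=\partial_te+f^\top\nabla e=O(|De|)$, and $|\chi-\chi_Q|\leq Ch\Lambda\chi$ on $Q$. So~\eqref{super} and~\eqref{freeze} give, on $Q\times\cU$,
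\begin{equation}\label{newH}
H_{\tilde V}=(1-\chi_Q)H_V+\chi_QH_W+e\,(\partial_t\chi+f^\top\nabla\chi)+O(\e_Q).
\end{equation}

Suppose first that $Q$ meets $K_0$. Then $Q\subset O$, so $H_W=H^*$ and $f=b+B(u-u^*)$. By~\eqref{freeze}, we can replace $e$, $\dot\chi$ and $\nabla\chi$ by their values at $z_Q$, at a cost $O(\e_Q)$. With $v_Q:=e(z_Q)\nabla\chi(z_Q)/\chi_Q$, we get
$$H_{\tilde V}=(1-\chi_Q)H_V+(\dot\chi e)(z_Q)+\chi_Q\big[H^*+v_Q^\top B(u-u^*)\big]+O(\e_Q).$$
By~\eqref{sos}, the bracket equals
$$\Big|R^{1/2}(u-u^*)+\tfrac12R^{-1/2}B^\top v_Q\Big|^2-\tfrac14\big|R^{-1/2}B^\top v_Q\big|^2 .$$
We have $|v_Q|\leq C\Lambda|e(z_Q)|\leq1$ for small $h$. The functions inside the first square are therefore bounded in $C^{r+1}(Q\times\cU)$, uniformly in $h$ and $Q$. By Lemma~\ref{deficit}, the bracket has a deficit of at most $Ch^{r+1}+C|v_Q|^2$. Since $\dot\chi\geq0$, Lemma~\ref{deficit}(i)--(ii) gives
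\begin{equation}\label{defQ}
\df_Q(H_{\tilde V})\leq(1-\chi_Q)\delta_Q+(\dot\chi e_-)(z_Q)+C\Lambda^2\ell^{2/(d+2)}\chi_Q|e(z_Q)|+C\e_Q .
\end{equation}
If $Q$ does not meet $K_0$, then $\chi=h^k$ on $Q$. As $H_W$ is bounded, \eqref{defQ} then follows directly from~\eqref{newH}.

On the face $F$ of a cell $Q$, the estimate~\eqref{super} gives
$$M-\tilde V=(1-\chi_F)(M-V)+\chi_F(M-W)+(\chi_F-\chi)e+O(h\e_Q).$$
The second term vanishes if $F$ meets $K_0$, and is $O(h^k)$ otherwise. Hence
\begin{equation}\label{defF}
\df_F(M-\tilde V(1,\cdot))\leq(1-\chi_F)\delta_F+C\big(h\Lambda\chi_Q|c|_Q+h\e_Q+h^k\big).
\end{equation}

Now sum~\eqref{defQ} and~\eqref{defF} with their weights in $S$. The error terms are negligible by~\eqref{sums}. By~\eqref{freeze}, $\dot\chi e_-$ varies by $O(\e_Q)$ on $Q$. We obtain
\begin{equation}\label{slack}
S(\tilde\theta)-S(\theta)\leq-S_\chi+\int e^{\kappa t}\dot\chi\,e_-+\text{negligible},
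\end{equation}
where
$$S_\chi:=\sum_Q\delta_Q\int_Qe^{\kappa t}\chi+e^\kappa\sum_F\delta_F\int_F\chi .$$
The choice of $\chi_Q$ and $\chi_F$ as means makes the coefficient of $S_\chi$ in~\eqref{slack} exactly $-1$.

\smallskip
\noindent\textit{Step 6: transport along the optimal flow.}
On $K_0\cap\cX_T$, the function $w:=-e$ equals $V-V^*$, and $\dv b\geq-C_0$ by~\eqref{div}. On this set, Lemma~\ref{deficit}(iv) gives
$$\partial_tw+b^\top\nabla w=H_V(z,u^*(z))\geq-\delta_Q-Ch^{r+1}\ \text{ in } Q,\qquad w\leq\delta_F+Ch^{r+1}\ \text{ on } F .$$
Apply Lemma~\ref{transport} with the weight $\chi-h^k$, which is non-negative and supported in $K_0$. Since $w_+=e_-$ is bounded,
$$\int e^{\kappa t}\dot\chi\,e_-+2\int\chi e_-\leq S_\chi+Ch^k .$$
With~\eqref{slack}, this gives
\begin{equation}\label{gain3}
S(\tilde\theta)-S(\theta)\leq-2\int\chi e_-+\text{negligible}.
\end{equation}

\smallskip
\noindent\textit{Step 7: conclusion.}
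We have $\tilde\theta\in\Theta$ and $e+2e_-=|e|$. The near-optimality of $\theta$, together with~\eqref{gain1}, \eqref{gain2} and~\eqref{gain3}, yields
$$h^k\geq J(\tilde\theta)-J(\theta)\geq\int\chi|e|+\Pi_\chi-o(1)\cE-Ch^k .$$
Thus $\cE\leq o(1)\cE+Ch^k$, and $\cE\leq Ch^k$ for small $h$.

On a fixed neighborhood of $z_0$, we have $\chi=1$ and $e=V^*-V_h$. This proves the $L^1$ estimate. On the cells of that neighborhood, \eqref{sums} gives $|c|_Q\leq Ch^{k-d-1}$. The pointwise estimates on $e$ and $\nabla e$ then follow from~\eqref{ref} and $|D\psi_j|\leq C/h$.\qed

\end{document}
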